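\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Nb}{\overline N}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\qin}{q^{\mathrm{in}}}

\title{A positive Lagrangian scheme without CFL condition for Fokker-Planck equations of neural networks with learning rules, and its error analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Fokker-Planck equation of a noisy integrate-and-fire network with Hebbian learning, on a bounded voltage interval. The learning strength has either a fixed sign or the sign of the synaptic weight, and $\ep$ is the ratio of the voltage and learning time scales. We propose a Lagrangian scheme that is conservative and positive for all mesh sizes and all $\ep\ge0$. For Lipschitz coefficients and regular initial data, with learning strength and initial firing rates bounded away from zero, we prove an error bound $C(\Delta t+\Delta\xi+\Delta v)^{1/2}$, where $\Delta\xi$ is the step in the Lagrangian label. The weight density may be discontinuous. For weak coupling, $C$ is independent of $\ep\in[0,1]$. With the input current truncated at any fixed level, the bound holds for arbitrary coupling when $\ep$ stays away from zero, and an implicit variant converges to the limit model for inhibitory networks with a nondecreasing response of any strength, provided $\ep/\Delta t\to0$. The exponent $1/2$ is optimal for this scheme in the class of data considered.
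\end{abstract}

\section{Introduction}

A biological neural network evolves on two time scales. Membrane potentials respond quickly to a stimulus, while the synaptic weights that store it change slowly. Perthame, Salort and Wainrib \cite{PSW} described both processes by adding a Hebbian rule to the nonlinear noisy leaky integrate-and-fire (NNLIF) model; see \cite{CR} for a survey. On the learning time scale, the density $p(v,w,t)$ of neurons with voltage $v$ and weight $w$ satisfies
\begin{equation}\label{model}
\begin{gathered}
\partial_tp+\partial_w\big[(\Nb N K(w)-w)p\big]
=\frac1\ep\Big\{a\partial_v^2p-\partial_v\big[(-v+I(w)+w\sigma(\Nb))p\big]+N\delta(v-V_R)\Big\},\\
p(V_F,w,t)=0,\qquad N(w,t)=-a\partial_vp(V_F,w,t),\qquad \Nb(t)=\int N(w,t)\dd w .
\end{gathered}
\end{equation}
Here $V_R<V_F$ are the reset and firing potentials, $a>0$ is the noise level, $I$ the input, $\sigma$ the response to the total firing rate $\Nb$, and $K$ the learning strength. We work on $[V_{\min},V_F]$ with no flux through $V_{\min}<V_R$. The weight density $H=\int p\dd v$ obeys a nonlinear transport equation, and computations show that it develops shocks \cite{HHZ}.

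The closest earlier work is that of He, Hu and Zhou \cite{HHZ}, which extends the NNLIF scheme of \cite{HLXZ} to \eqref{model}. Their scheme conserves mass. Their Theorem 2 shows that it is positive for all $\Delta v$ and $\ep$, provided the explicit step in $w$ is positive. This is a CFL condition that depends on the computed firing rates. The asymptotic preserving (AP) property is derived formally and tested numerically. A spectral method for \eqref{model} was given in \cite{ZWZ}, and consistency of a spectral method for the model without learning was proved in \cite{YZWZ}. We know of no convergence theorem for a discretization of \eqref{model}, even at fixed $\ep$. For other equations, we mention the analysis of an AP scheme for a relaxation system in \cite{FR}, and the slow learning limit of a weakly connected elapsed time model in \cite{ST}.

In this work, we remove the CFL condition and replace the formal AP argument by error estimates. We keep the voltage discretization of \cite{HHZ}, but let the grid in $w$ move with the neurons. The weights then solve a Hamilton-Jacobi equation, for which an implicit step is computed in one explicit sweep. There is a semi-implicit (SI) and a fully implicit (FI) version. If $K$ has a fixed sign or the sign of $w$, both are conservative and positive with no restriction on the mesh (Theorem \ref{thm:pos}). Let $\eta$ be the sum of the mesh sizes. Under the regularity and nondegeneracy hypothesis (H) of Section \ref{sec:op}, Theorem \ref{thm:main} gives the following bounds on finite time intervals.
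\begin{itemize}
\item If $|\sigma(0)|+\Lip\sigma$ is small, the error is $O(\sqrt\eta)$, uniformly in $\ep\in[0,1]$.
\item For any Lipschitz $\sigma$, the error is $O(\sqrt\eta)$ if $\ep$ is bounded away from zero.
\item For inhibitory networks with any nondecreasing Lipschitz $\sigma$, the FI solution is within $O(\sqrt\eta+\ep/\Delta t)$ of the solution of the limit model.
\end{itemize}
In the last two statements the input current is truncated at an arbitrary fixed level. The error is measured against the variational solution of Definition \ref{def}, whose existence, uniqueness and regularity we prove. Shocks and initial layers are allowed. Hypothesis (H) excludes data with zero initial firing rate, such as those in the tests of \cite{HHZ}; Theorem \ref{thm:pos} does cover them.

Several tools come from elsewhere. Mass coordinates are classical; see \cite{MO} for their use in numerical schemes. The equation $U_\xi U_t=c^2$ and its variational formula are known from longest increasing subsequences \cite{AD,DZ}. The sweep is the scheme of Calder, Esedoglu and Hero \cite{CEH}, and Calder \cite{Ca} proved rates for modified versions of it with a given positive Lipschitz right-hand side. Our right-hand side is itself unknown, vanishes at vacuum, and is not Lipschitz in time uniformly in $\ep$. We treat it by averaging over Gamma and Poisson variables, as in the probabilistic proofs of the exponential formulas for semigroups \cite{Ch}. We also use the time dilation argument of B\'enilan and Crandall \cite{BC}, and Doeblin's argument, which was applied to integrate-and-fire models in \cite{DG}.

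Section \ref{sec:schemes} describes the schemes and Section \ref{sec:prop} proves their properties. Section \ref{sec:ex} contains two analytic examples, which show that the order $1/2$ is sharp and that the SI scheme needs a restriction on the coupling.

\section{The Schemes}\label{sec:schemes}

We first rewrite the model in Lagrangian variables. We then introduce the grid and the two schemes.

\subsection{The Lagrangian form of the equation}

Put $x=V_F-v$, $D=V_F-V_{\min}$ and $x_R=V_F-V_R$. For an input current $\mu\in\mathbb R$, let
\[
L_\mu u=(au'+bu)'+\ell(u)\delta_{x_R},\qquad b(x)=\mu-V_F+x,\qquad \ell(u)=au'(0),
\]
with $u(0)=0$ and $(au'+bu)(D)=0$. Let $X$ be the Banach space of $u\in H^1(0,D)$ such that $u(x)/x$ extends continuously to $x=0$, with norm
\[
\|u\|_X=\|u'\|_2+\sup|u(x)|/x .
\]
It controls the firing rate, since $|\ell(u)|\le a\|u\|_X$.

We assume that $K=\varsigma\kappa$ with $\varsigma\in\{-1,1\}$ and $\kappa>0$. We also allow $K$ to have the sign of $w$, as in \cite{PSW}. There are then two families of neurons, one for each $\varsigma$, each with its own $\kappa$ and with $U_0\ge0$ below. In that case every formula is read for each family, and integrals, sums and suprema over labels run over both.

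Label the neurons by $\xi\in[0,1]$. The initial distribution is the image of $\qin(x,\xi)\rho(\xi)\dd x\dd\xi$ under $w=\varsigma U_0(\xi)$. Here $U_0$ is nondecreasing, $\rho$ and $\qin(\cdot,\xi)$ are probability densities, and $\rho(0)=0$. Let $W(\xi,t)=\varsigma e^{-t}U(\xi,t)$ follow the velocity $\Nb NK-w$. This velocity does not depend on $v$. Hence, for a smooth solution, the conditional density $q=p/H$ at $w=W$ satisfies
\begin{equation}\label{fast}
\ep\partial_tq=L_\mu q,\qquad \mu=\mathcal M(W,\Nb),\qquad \nu=\ell(q),\qquad \Nb=\int_0^1\nu\rho\dd\xi ,
\end{equation}
where $\mathcal M(w,N)=I(w)+w\sigma(N)$. More generally, we let $\mathcal M$ be the projection of this value onto $[-R,R]$, for some $R\in(0,\infty]$. Conservation of mass gives $H(W)=\rho/|W_\xi|$ and $N(W)=\rho\nu/|W_\xi|$. So the equation $W_t=\Nb NK-W$ becomes
\begin{equation}\label{HJ}
U_\xi U_t=c^2,\qquad c=e^t\big(\rho\,\kappa(W)\Nb\nu\big)^{1/2}.
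\end{equation}
After shocks have formed, we select the solution given by the Lax-Oleinik formula
\begin{equation}\label{LO}
U(\xi,t)=\sup\Big\{U_0(\alpha(0))+2\int_0^1c(\alpha,\beta)\sqrt{\alpha'\beta'}\Big\}.
\end{equation}
The supremum is over nondecreasing Lipschitz functions $\alpha,\beta\ge0$ on $[0,1]$ with $\beta(0)=0$ and $(\alpha,\beta)(1)=(\xi,t)$. Every $C^1$ solution of \eqref{HJ} with $U_\xi>0$ has this form. Indeed, $\alpha'U_\xi+\beta'U_t\ge2c\sqrt{\alpha'\beta'}$, with equality along the curves $\mathrm d\xi/\mathrm dt=c^2/U_\xi^2$.

\begin{definition}\label{def}
A solution is a continuous map $(W,q):[0,1]\times[0,T]\to\mathbb R\times X$, with $q(\cdot,\xi,t)$ a probability density, that satisfies \eqref{fast} and \eqref{LO}. For $\ep>0$, \eqref{fast} is understood in the mild sense \eqref{duhamel}, with initial value $\qin$. For $\ep=0$ it reads $L_\mu q=0$.
\end{definition}

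The case $\ep=0$ is the limit model of \cite{HHZ}. There $q$ is the stationary density $Q_\mu$, and integration of $aQ_\mu'+bQ_\mu=\ell(Q_\mu)\mathbf 1_{x<x_R}$ gives
\begin{equation}\label{siegert}
\frac1{\ell(Q_\mu)}=\frac1a\int_0^D\int_0^{\min(x,x_R)}\exp\Big(-\frac1a\int_y^xb\Big)\dd y\dd x .
\end{equation}
In particular, $\ell(Q_\mu)$ increases with $\mu$.

\subsection{Grids and discrete operators}

Let $t_n=n\Delta t$, $\xi_j=j\Delta\xi$ and $x_i=ih$, where
\[
\Delta t=T/n_t,\qquad\Delta\xi=1/n_w,\qquad h=\Delta v=D/n_v,\qquad \eta=\Delta t+\Delta\xi+\Delta v .
\]
As in \cite{HHZ}, the reset potential is a grid point, $x_R=x_{i_R}$ with $2\le i_R<n_v$. A grid function $u$, with $u_0=0$, is identified with its piecewise linear interpolant. Thus $\ell(u)=au_1/h$, and the mass of $u$ is $\sum h_iu_i$, where $h_i=h$ for $i<n_v$ and $h_{n_v}=h/2$. Define
\begin{equation}\label{Lh}
\begin{gathered}
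(L^h_\mu u)_i=\frac{J_{i+1/2}-J_{i-1/2}+\ell(u)\mathbf 1_{i=i_R}}{h_i},\qquad 1\le i\le n_v,\\
J_{i+1/2}=\frac ah\big[(1+\theta_{i+1/2})u_{i+1}-(1-\theta_{i+1/2})u_i\big]\quad(0\le i<n_v),\qquad J_{n_v+1/2}=0,
\end{gathered}
\end{equation}
where $\theta_{1/2}=0$ and $\theta_{i+1/2}=\tanh(hb(x_{i+1/2})/2a)$ for $i\ge1$. This is the harmonic mean flux of \cite{HLXZ,HHZ}, with a half cell at $V_{\min}$.

Cell $j\ge1$ carries the fixed mass $m_j=\int_{\xi_{j-1}}^{\xi_j}\rho$ and a voltage profile $q_j^n$. Its endpoints are $W_{j-1}^n$ and $W_j^n=\varsigma e^{-t_n}U_j^n$. We set
\[
\nu_j^n=\ell(q_j^n),\qquad \Nb^n=\sum_jm_j\nu_j^n,\qquad p^n=\frac{m_jq_j^n}{|W_j^n-W_{j-1}^n|}\ \text{ on cell $j$ if $m_j>0$},
\]
and $p^n=0$ elsewhere. Initially $U_j^0=U_0(\xi_j)$, and $q_j^0$ is the interpolant of $\qin(\cdot,\xi_j)$, normalized to mass one.

\subsection{The semi-implicit and fully implicit schemes}

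A time step has two parts. First, for each $j$, find $q_j^n$ of mass one with
\begin{equation}\label{vstep}
\ep\,\frac{q_j^n-q_j^{n-1}}{\Delta t}=L^h_{\mu_j^n}q_j^n,\qquad \mu_j^n=\mathcal M(W_j^{n-1},\Nb^{n^*}).
\end{equation}
The SI scheme takes $n^*=n-1$. The FI scheme takes $n^*=n$, which gives one scalar equation for $\Nb^n$; any root may be used. Second, put $U_0^n=U_0(0)$ and, for $j=1,\dots,n_w$,
\begin{equation}\label{wstep}
\begin{gathered}
U_j^n=\frac{U_j^{n-1}+U_{j-1}^n}2+\sqrt{\Big(\frac{U_j^{n-1}-U_{j-1}^n}2\Big)^2+\Delta t\Delta\xi\,(c_j^n)^2},\\
c_j^n=e^{t_n}\Big(\frac{m_j}{\Delta\xi}\,\kappa(W_j^{n-1})\Nb^n\nu_j^n\Big)^{1/2}.
\end{gathered}
\end{equation}
With the backward difference quotients $D_\xi$ and $D_t$, this says that
\begin{equation}\label{dHJ}
D_\xi U_j^n\ge0,\qquad D_tU_j^n\ge0,\qquad D_\xi U_j^n\,D_tU_j^n=(c_j^n)^2 .
\end{equation}
The matrix $L_\mu^h$ is tridiagonal apart from one entry, so an SI step costs $O(n_vn_w)$ operations.

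\section{The Properties of the Schemes}\label{sec:prop}

Section \ref{sec:pos} treats conservation and positivity. Sections \ref{sec:op}--\ref{sec:w} study the two parts of a time step separately. Sections \ref{sec:exact} and \ref{sec:conv} combine them, first for the equation and then for the schemes.

\subsection{Conservation and positivity preserving properties}\label{sec:pos}

The first lemma is contained in Lemmas 1 and 3 of \cite{HHZ}, up to the half cell. We need the representation in the following proof.

\begin{lema}\label{lem:matrix}
Let $\ep\ge0$ and let $u\ge0$ have mass one. Then $\ep(q-u)=\Delta tL^h_\mu q$ has exactly one solution of mass one. It is positive at $x_1,\dots,x_{n_v}$ and continuous in $\mu$.
\end{lema}
\begin{proof}
Since $|\theta|<1$, the matrix $L_\mu^h$ is irreducible with nonnegative off-diagonal entries. Its range consists of vectors of mass zero. So $e^{sL^h_\mu}$ preserves mass and has positive entries for $s>0$. For $\ep>0$,
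\begin{equation}\label{resolvent}
q=\E\exp\big(\zeta\Delta t\,L^h_\mu/\ep\big)u,
\end{equation}
where $\zeta$ is an exponential random variable of mean one. For $\ep=0$, apply the Perron-Frobenius theorem.
\end{proof}

\begin{thm}[Unconditional positivity]\label{thm:pos}
Let $K$ have a fixed sign or the sign of $w$, and let $\sigma$ be continuous. Let $U_j^0$ be nondecreasing in $j$ and let the $q_j^0\ge0$ have mass one. For all $\Delta t,\Delta\xi,\Delta v$, all $\ep\ge0$ and all $R\in(0,\infty]$, both schemes are solvable at every step. For every $n\ge1$, the cells stay ordered, every cell with $m_j>0$ has positive width, and
\[
p^n\ge0,\qquad\iint p^n\dd v\dd w=1 .
\]
\end{thm}
\begin{proof}
Lemma \ref{lem:matrix} solves \eqref{vstep} for any given value of $\Nb^{n^*}$. The resulting $\Nb^n$ depends continuously on this value and lies in $(0,a/h^2]$. So the scalar equation of the FI scheme has a root. In both schemes all $\nu_j^n$ are positive, so $c_j^n>0$ when $m_j>0$. By \eqref{dHJ}, the cells are ordered and those with $m_j>0$ have positive width. If there are two families, they stay on opposite half-lines because $U_j^n\ge U_0(0)\ge0$. Finally, $p^n$ is nonnegative and has mass $m_j$ on cell $j$.
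\end{proof}

\subsection{Properties of the operator $L^h_\mu$}\label{sec:op}

Let $Z$ be the space of $u\in X$ with $u''$ bounded on $(0,x_R)$ and on $(x_R,D)$, normed by $\|u\|_X+\|u''\|_\infty$. In the rest of Section \ref{sec:prop} we take $R<\infty$ and $\ep\le1$, and we assume:
\begin{itemize}
\item[(H)] The functions $I,\sigma,\kappa,U_0,\sqrt\rho$ are Lipschitz, and $I,\kappa,1/\kappa$ are bounded. The map $\xi\mapsto\qin(\cdot,\xi)$ is Lipschitz in $X$ and bounded in $Z$, and $\qin\ge c_0x$ for some $c_0>0$.
\end{itemize}
The weight profile $2\sin^2(\pi w)$ on $(-1,0)$ is admissible, with $\xi=|w|$. So are a point mass and any density that is bounded below on an interval and zero outside it, with $\rho=3\xi^2$. Constants $C$ never depend on the mesh or on $\ep$.

We write $L^0_\mu=L_\mu$ and treat all $h\ge0$ together. For $h>0$, the $L^p$ norms of grid functions and their inner product use the weights $h_i$. Let
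\[
\|u\|_Y=\|u\|_1+\|u\|_{L^2(0,x_R/2)} .
\]
For $h=0$, the space $Y$ consists of the finite measures on $[0,D]$ with an $L^2$ density on $[0,x_R/2]$.

Split $L^h_\mu=A+B_\mu$, where $A$ is the operator without drift and without reset. It is $a$ times the Laplacian, with a Dirichlet condition at $0$ and a Neumann condition at $D$. For $h=0$,
\[
B_\mu u=(bu)'-b(D)u(D)\delta_D+\ell(u)\delta_{x_R}.
\]
For $h>0$, $B_\mu$ is given by \eqref{Lh} with the fluxes $\frac ah\theta_{i+1/2}(u_i+u_{i+1})$. For $i\ge1$, the coefficient $\theta_{i+1/2}/h$ and its $\mu$-derivative are uniformly bounded and Lipschitz in $x$. The first entry of $B_\mu u$ is $O(\sup|u|/x)$. The wall and reset terms contribute only to the $L^1$ part of the norm. Hence
\begin{equation}\label{B}
\|B_\mu u\|_Y+\|\partial_\mu B_\mu u\|_Y\le C\|u\|_X\qquad(|\mu|\le R).
\end{equation}
In the fast time $s=t/\ep$, let $S(s,s')$ be the propagator of $\dot q=L^h_{\mu(s)}q$ and $S(s)=S(s,0)$. Thus $q(s)=S(s)u$ solves
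\begin{equation}\label{duhamel}
q(s)=e^{sA}u+\int_0^se^{rA}B_{\mu(s-r)}q(s-r)\dd r .
\end{equation}

\begin{lema}\label{lem:prop}
There are $h_0,\gamma,C>0$, depending only on $a,V_{\min},V_R,V_F,R$, with the following properties. Let $0\le h\le h_0$, and let $|\mu(s)|\le R$ be continuous, or piecewise continuous if $h>0$. Put $k(s)=s^{-3/4}e^{-\gamma s}$.
\begin{itemize}
\item[(a)] $S(s)$ preserves mass and positivity, and $\|S(s)u\|_X\le C\|u\|_X$.
\item[(b)] If $u$ has mass zero, then $\|S(s)u\|_X\le Ce^{-\gamma s}\|u\|_X$ and $\|S(s)u\|_X\le Ck(s)\|u\|_Y$.
\item[(c)] If $u\ge c_0x$ has mass one and $\|u\|_X\le C_0$, then $S(s)u\ge c_1x$ for all $s\ge0$, where $c_1>0$ depends in addition only on $c_0$ and $C_0$.
\end{itemize}
\end{lema}

\begin{proof}
\emph{Step 1: bounded time intervals, $h\ge0$.} The operator $-A$ has the orthogonal eigenfunctions and eigenvalues
\[
\phi_l=\sin\frac{(2l-1)\pi x}{2D},\qquad\lambda_l=\frac{4a}{h^2}\sin^2\frac{(2l-1)\pi h}{4D}\asymp l^2,\qquad 1\le l\le n_v,
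\]
with the limiting values for all $l$ when $h=0$. We have $\|\phi_l\|_2^2=D/2$, $|\phi_l|\le\min(1,Clx)$ and $a\|u'\|_2^2=-(Au,u)$. Expanding in this basis gives
\begin{equation}\label{heat}
\|(e^{sA}u)'\|_2\le Cs^{-3/4}\|u\|_1,\qquad \sup|e^{sA}u|/x\le Cs^{-3/4}\|u\|_2 .
\end{equation}
Take a smooth $\chi$ equal to $1$ on $[0,x_R/4]$ and to $0$ on $[x_R/2,D]$, and let $y=e^{sA}u$. Then $\chi y$ solves the heat equation with initial value $\chi u\in L^2$ and source $\chi Ay-A(\chi y)$. This source has $L^2$ norm at most $C\|y'\|_2$. By \eqref{heat},
\[
\sup|\chi y|/x\le C(s^{-3/4}+s^{-1/2})\|u\|_Y.
\]
For $x\ge x_R/4$ we have $|y|/x\le C\|y'\|_2$. So $\|e^{sA}\|_{Y\to X}\le Cs^{-3/4}$ on bounded time intervals. Also $\|e^{sA}\|_{X\to X}\le1$, by the eigenfunction expansion and because $Ax\le0$. By \eqref{B} and the singular Gronwall inequality \cite[Section 7.1]{He}, equation \eqref{duhamel} has a unique solution, it depends continuously on $\mu$, and on bounded time intervals
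\begin{equation}\label{local}
\|S(s)u\|_X\le C\|u\|_X,\qquad\|S(s)u\|_X\le Cs^{-3/4}\|u\|_Y .
\end{equation}

\emph{Step 2: all times, $h>0$.} As in Lemma \ref{lem:matrix}, $S$ preserves mass and positivity, so it is an $L^1$ contraction. Nash's inequality gives $\|u\|_Y\le C\|u\|_2\le C\|u\|_1^{2/3}\|u\|_X^{1/3}$. Let $G=\sup_{s\le1}s^{9/8}\|S(s)u\|_X$, which is finite. Applying \eqref{local} on $[s/2,s]$ yields $G\le C\|u\|_1^{2/3}G^{1/3}$. Therefore
\begin{equation}\label{smooth}
\|S(s+1,s)u\|_X\le C\|u\|_1,
\end{equation}
and (a) follows.

For lower bounds, let $u\ge0$ have mass one and $\|u\|_X\le C$. Let $u^+(s)=S(s)u$, and let $u^-$ solve the same problem with $\theta$ replaced by $-\theta$. Step 1 applies to $u^-$, so $u^-\le Cx$ on bounded time intervals. Put $y=\sqrt{u^+u^-}$ and $\vartheta=\min\sqrt{1-\theta^2}$, the minimum being over all faces and all $|\mu|\le R$. For $h\le h_0$ we have $\vartheta\ge1-Ch^2\ge\frac12$. The diagonal entries of the two generators have mean $A_{ii}=-2a/h^2$. Dropping the reset terms and using the arithmetic-geometric mean inequality, we get
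\[
\dot y_i\ge A_{ii}y_i+\vartheta\sum_{l\ne i}A_{il}y_l\ge\vartheta(Ay)_i-Cy_i .
\]
Hence, on bounded time intervals,
\begin{equation}\label{lower}
u^+(s)=y^2/u^-\ge C^{-1}(e^{\vartheta sA}u)^2/x\quad\text{at the nodes}.
\end{equation}
Now $\phi_1\asymp x$, $|\phi_l|\le(2l-1)\phi_1$ and $\lambda_l-\lambda_1\ge4al(l-1)/D^2$. Thus
\[
e^{sA}u\ge\frac2De^{-\lambda_1s}(u,\phi_1)\phi_1\Big(1-\sum_{l\ge2}(2l-1)^2e^{-4al(l-1)s/D^2}\Big).
\]
Moreover $(u,\phi_1)\ge C^{-1}$, since $u$ is bounded and has mass one. So $S(s_0)u\ge C^{-1}x$ for a fixed large $s_0$. Together with \eqref{smooth}, this gives
\begin{equation}\label{doeblin}
S(s+1+s_0,s)u\ge c_2x\qquad\text{for every $s\ge0$ and every $u\ge0$ of mass one}.
\end{equation}
Apply \eqref{doeblin} to the positive and negative parts of a vector of mass zero. Its $L^1$ norm is multiplied by at most $1-c_2D^2/2$ on each interval of length $1+s_0$. With \eqref{local} and \eqref{smooth}, this proves (b). Part (c) follows from \eqref{doeblin} for $s\ge1+s_0$. For smaller $s$ it follows from \eqref{lower}, since $u$ is bounded below by a multiple of $\phi_1$.

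\emph{Step 3: consistency and the case $h=0$.} Suppose that $u\in X$, $Au\in Y$ and $\mu$ is absolutely continuous. On a bounded interval, the right side of \eqref{duhamel} is then a contraction on the $X$-valued $W^{1,1}$ functions with initial value $u$, for an exponentially weighted norm. So we may differentiate \eqref{duhamel}, and for every $h\ge0$
\begin{equation}\label{qdot}
\dot q(s)=S(s)L^h_{\mu(0)}u+\int_0^sS(s,r)\,\dot\mu(r)\,\partial_\mu B_{\mu(r)}q(r)\dd r .
\end{equation}
Let now $q$ be the solution of the continuous problem with $u\in Z$. The equation $aq''=\dot q-(bq)'$, valid on each side of $x_R$, gives $\|q\|_Z\le C(\|q\|_X+\|\dot q\|_X)$.

Let $I_h$ denote nodal interpolation. Let $(P_hf)_i$ be $h_i^{-1}$ times the integral of $f$ against the $i$th hat function. Testing the equation with hat functions gives
\[
I_h\dot q-L_\mu^hI_hq=(I_h-P_h)\dot q+(P_hB_\mu q-B_\mu I_hq).
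\]
The first term has $L^2$ norm at most $Ch\|\dot q\|_X$. The vector $P_hB_\mu q$ has the form \eqref{Lh}, with the cell averages of $bq$ as fluxes and with reset term $\ell(q)$. These fluxes differ from those of $B_\mu I_hq$ by $O(h\|q\|_X)$ in the first cell and by $O(h^2\|q\|_Z)$ in the others. The reset terms differ by $O(h\|q\|_Z)$. So the second term has $Y$ norm at most $C(\sqrt h\|q\|_X+h\|q\|_Z)$.

Finally, put $\Pi q=I_hq+2D^{-2}x\int(q-I_hq)$, which has the same mass as $q$. Since $|\int(f-I_hf)|\le Ch\|f\|_X$ and $\|L^h_\mu x\|_Y\le C$, we obtain
\begin{equation}\label{resid}
\|\Pi\dot q-L^h_\mu\Pi q\|_Y+\|\Pi q-q\|_X\le C\big(\sqrt h\,\|q\|_X+h\|\dot q\|_X\big).
\end{equation}
By \eqref{local} and \eqref{resid}, the discrete solutions starting from $I_hu$ converge to $q$ in $L^1_{\rm loc}([0,\infty);X)$. So (a), (c) and the first bound in (b) pass to $h=0$, and they extend to general $u\in X$ and continuous $\mu$ by density. For $u\in Y$, the mass of $S(s)u$ is constant for $s>0$ and tends to that of $u$ as $s\to0$, by \eqref{duhamel}. The second bound in (b) then follows from the first and \eqref{local}, after decreasing $\gamma$.
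\end{proof}

We return to the slow time. Put $k_\ep(t)=\ep^{-1}k(t/\ep)$, and let $*$ denote convolution on $(0,t)$. Consider initial data as in (H), or their normalized interpolants; for the latter, note that $AI_h=P_hA$. Lemma \ref{lem:prop}, Duhamel's formula and \eqref{qdot} give, for two solutions with inputs $\mu$ and $\tilde\mu$,
\begin{align}
\|q(t)-\tilde q(t)\|_X&\le Ce^{-\gamma t/\ep}\|q(0)-\tilde q(0)\|_X+Ck_\ep*|\mu-\tilde\mu|(t),\label{stab}\\
\|\partial_tq(t)\|_X&\le Ck_\ep(t)+Ck_\ep*|\mu'|(t).\label{reg}
\end{align}
Take constant inputs and let $t\to\infty$. The stationary densities $Q^h_\mu$, where $Q^0_\mu=Q_\mu$, are then seen to be bounded in $X$, bounded below by $c_1x$, and Lipschitz in $\mu$. So \eqref{stab} and \eqref{reg} also hold for $\ep=0$, without the first terms and with $k_0*f=\|k\|_1f$.

\subsection{The error of the voltage step}\label{sec:v}

Regularity in time, including the initial layer, is measured by the decreasing weight
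\[
\omega(t)=t^{-1/2}+\ep^{1/4}t^{-3/4}(t+\ep)^{-1/2}.
\]
The function $t^{5/4}\omega$ increases, $t\omega\le\sqrt t+1$, and $k_\ep\le C\omega$. The substitution $t=\ep s$ shows that $\int_0^{2T}(\omega+t\omega^2)\dd t\le C$, uniformly in $\ep$. For $\Lambda\ge0$ and all $t>0$ we also have
\begin{equation}\label{conv}
\int_0^\infty k_\ep e^{-\Lambda t}\dd t\le C(1+\Lambda\ep)^{-1/4},\qquad
k_\ep*(e^{\Lambda t}\omega)\le C(1+\Lambda\ep)^{-1/4}e^{\Lambda t}\omega .
\end{equation}
The first bound is immediate. For the second, pass to the fast time, where $\omega$ is a combination of $f=s^{-1/2}$ and $f=s^{-3/4}(1+s)^{-1/2}$. Both satisfy $f(s/2)\le Cf(s)$ and $\int_0^sf\le4s(1+s)^{1/2}f(s)$. Split the convolution at $s/2$. One half is controlled by the first bound. The other contributes at most $Cs^{1/4}(1+s)^{1/2}e^{-(\gamma+\Lambda\ep)s/2}f(s)\le C(1+\Lambda\ep)^{-1/4}f(s)$.

Let $T_n=\Delta t(\zeta_1+\dots+\zeta_n)$, with independent exponential variables $\zeta_l$ of mean one. For absolutely continuous $F$ with $\E|F'(T_n)|<\infty$, integration by parts gives
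\begin{equation}\label{gamma}
\E F(T_n)-\E F(T_{n-1})=\Delta t\,\E F'(T_n).
\end{equation}
Let $\tau$ be either $T_n$, with $t=t_n$, or $\Delta t$ times a Poisson variable of mean $t/\Delta t$. In both cases $\tau$ has mean $t$ and variance $t\Delta t$, and Chernoff's bound gives $\mathbb P(\tau<t/2)\le e^{-t/(8\Delta t)}$. Suppose $|F'|\le\omega$ and $t\le2T$. Treating the events $\tau\ge t/2$ and $\tau<t/2$ separately, we find
\begin{equation}\label{fluct}
\big(\E|F(\tau)-F(t)|^2\big)^{1/2}\le C\psi(t),\qquad\psi(t)=\sqrt{t\Delta t}\,\omega(t)+e^{-t/(16\Delta t)} .
\end{equation}
Since $\psi$ decreases,
\begin{equation}\label{psi}
\Delta t\sum_{0<t_n\le2T}\psi(t_n)^2\le\int_0^{2T}\psi^2\dd t\le C\Delta t .
\end{equation}
We write $P_j(\lambda)=e^{-\lambda}\lambda^j/j!$ for the Poisson probabilities.

\begin{lema}\label{lem:v}
Let $h\le h_0$ and $\ep\in[0,1]$. Fix a label, and let $q^n$ solve the first equation of \eqref{vstep} with arbitrary inputs $\mu^n\in[-R,R]$. Then $q^n\ge c_1x$, $\|q^n\|_X\le C$, and
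\begin{equation}\label{toQ}
\|q^n-Q_{\mu^n}\|_X\le C(\sqrt h+\ep/\Delta t),\qquad n\ge1.
\end{equation}
Let moreover $q$ solve $\ep\partial_tq=L_{\mu(t)}q$ as in Definition \ref{def}, with $|\mu|\le R$ and $|\mu'|\le M\omega$. Then
\begin{equation}\label{verr}
\|q^n-q(t_n)\|_X\le C\sum_{l=1}^n\bar k_{n-l}|\mu^l-\mu(t_l)|+\varrho_n,\qquad\Delta t\sum_{n=1}^{n_t}\varrho_n^2\le C_{M,T}\,\eta .
\end{equation}
Here $C$ is independent of $M$ and $T$, and the numbers $\bar k_j,\varrho_n\ge0$ are independent of the label. If $\Lambda\Delta t\le1$, then $\sum_je^{-\Lambda t_j}\bar k_j\le C(1+\Lambda\ep)^{-1/4}$.
\end{lema}

\begin{proof}
Let $\ep>0$, and extend $\mu$ as a constant beyond $T$. Let $q_h$ solve $\ep\partial_tq_h=L^h_{\mu(t)}q_h$ with $q_h(0)=q^0$. By \eqref{reg} and \eqref{conv}, $\|\partial_tq\|_X+\|\partial_tq_h\|_X\le C_M\omega$. The residual in \eqref{resid} has mass zero, and $\ep\omega\le1+2t^{-3/4}$. So Lemma \ref{lem:prop}(a),(b) and \eqref{conv} give
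\begin{equation}\label{semi}
\|q_h(t)-q(t)\|_X\le C_M\big(\sqrt h+\min(1,ht^{-3/4})\big).
\end{equation}
The last term decreases in $t$, and its square has integral $O(h^{4/3})$. For constant $\mu$, the limit $t\to\infty$ gives $\|Q^h_\mu-Q_\mu\|_X\le C\sqrt h$. This proves the lemma for $\ep=0$, with $\bar k_0=\|k\|_1$ and $\bar k_j=0$ for $j\ge1$.

For $\ep>0$, \eqref{resolvent} shows that $j+1$ steps of the scheme are the expectation of a propagator $S$, with a piecewise constant input, over a fast time distributed as $T_{j+1}/\ep$. So Lemma \ref{lem:prop} gives the bounds on $q^n$. It also gives $\|q^n-Q^h_{\mu^n}\|_X\le C\E e^{-\gamma T_1/\ep}\le C\ep/\Delta t$, which proves \eqref{toQ}.

By \eqref{gamma}, the average $\bar q^n=\E q_h(T_n)$ satisfies
\[
\ep\frac{\bar q^n-\bar q^{n-1}}{\Delta t}=L^h_{\mu^n}\bar q^n+\E\big[(B_{\mu(T_n)}-B_{\mu^n})q_h(T_n)\big],\qquad\bar q^0=q^0 .
\]
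The last term has mass zero. By \eqref{B} and \eqref{fluct}, its $Y$ norm is at most $C|\mu^n-\mu(t_n)|+C_{M,T}\psi(t_n)$. Therefore
\[
\|q^n-\bar q^n\|_X\le\sum_{l=1}^n\bar k_{n-l}\big(C|\mu^l-\mu(t_l)|+C_{M,T}\psi(t_l)\big),
\]
where $\bar k_j=\Delta t\,\E k_\ep(T_{j+1})=\int_0^\infty k_\ep(t)P_j(t/\Delta t)\dd t$. If $\Lambda\Delta t\le1$, then
\[
\sum_je^{-\Lambda t_j}\bar k_j=\int_0^\infty k_\ep(t)\exp\Big(-\frac{1-e^{-\Lambda\Delta t}}{\Delta t}\,t\Big)\dd t\le\int_0^\infty k_\ep e^{-\Lambda t/2}\dd t,
\]
and \eqref{conv} applies. Finally, $\|\bar q^n-q_h(t_n)\|_X\le C_{M,T}\psi(t_n)$ by \eqref{fluct}. Adding \eqref{semi}, and using \eqref{psi} and Young's inequality, we obtain \eqref{verr}.
\end{proof}

\subsection{The error of the weight step}\label{sec:w}

In this subsection $c\ge0$ is a given continuous function with $c(0,t)=0$. It is defined for $\xi\le1$, or for all $\xi\ge0$ with $c=0$ for $\xi\ge2$. Bounds on derivatives include the statement that the function is locally Lipschitz for $t>0$. We write $|f|_t=(\int_0^t\sup_\xi|f|^2)^{1/2}$.

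\begin{lema}\label{lem:HJ}
Let $U,\tilde U$ be given by \eqref{LO} with coefficients $c,\tilde c$. Then $|U-\tilde U|\le C|c-\tilde c|_t$, and
\[
0\le U_\xi\le\Lip U_0+C|c_\xi|_t,\qquad 0\le tU_t\le C|c|_t+C|tc_t|_t .
\]
If the right sides are finite, then $U_\xi U_t=c^2$ almost everywhere.
\end{lema}
\begin{proof}
Along any path, $\int|f|\sqrt{\alpha'\beta'}\le C|f|_t$ by the Cauchy-Schwarz inequality. This gives the first bound. Monotonicity follows by prolonging paths. Extend $c$ by zero and $U_0$ by $U_0(0)$ to $\xi<0$, which does not change $U$. Then $U(\xi-r,t)$ is the value \eqref{LO} for translated data, and $U(\xi,\lambda t)$ is the value for the coefficient $\sqrt\lambda\,c(\xi,\lambda t)$. Apply the first argument and let $r\to0$ and $\lambda\to1$ to get the derivative bounds.

Consider an interior point where $U$ is differentiable. Prolonging paths by a short segment gives $\alpha U_\xi+\beta U_t\ge2c\sqrt{\alpha\beta}$ for all numbers $\alpha,\beta\ge0$. So $U_\xi U_t\ge c^2$. Conversely, take a path that is optimal up to $o(r)$, and consider its final piece on which the two increments sum to $r$. Letting $r\to0$ along a subsequence gives $\alpha,\beta\ge0$ with $\alpha+\beta=1$ and $\alpha U_\xi+\beta U_t\le2c\sqrt{\alpha\beta}$. If $\alpha\beta>0$, this implies $U_\xi U_t\le c^2$. Otherwise it implies $U_\xi U_t=0$.
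\end{proof}

\begin{lema}\label{lem:w}
Let $U_j^n$ solve \eqref{dHJ} with arbitrary $c_j^n\ge0$, and with $U_j^0=U_0(\xi_j)$, $U_0^n=U_0(0)$.
\begin{itemize}
\item[(a)] Let $V_j^n$ satisfy $D_\xi V,D_tV\ge0$ and $\sqrt{D_\xi V_j^nD_tV_j^n}\ge c_j^n-r_n$ for $j,n\ge1$, where $r_n\ge0$. If $U_j^n\le V_j^n+r_0$ when $jn=0$, then
\[
U_j^n\le V_j^n+r_0+2\Big(\xi_j\,\Delta t\sum_{l=1}^nr_l^2\Big)^{1/2}.
\]
\item[(b)] Let $U$ be given by \eqref{LO}, with $|c_\xi|\le M$ and $|c_t|\le M\omega$ on $[0,1]\times(0,T]$. Then
\[
|U_j^n-U(\xi_j,t_n)|\le C_{M,T}\sqrt\eta+2\Big(\Delta t\sum_{l=1}^n\max_i|c_i^l-c(\xi_i,t_l)|^2\Big)^{1/2}.
\]
\end{itemize}
\end{lema}

\begin{proof}
(a) For $\lambda>0$, let $V'=V+r_0+\lambda\xi_j+\lambda^{-1}\Delta t\sum_{1\le l\le n}r_l^2$. The geometric mean is superadditive, so $D_\xi V'D_tV'\ge(c_j^n)^2$. Hence $V'$ satisfies the first line of \eqref{wstep} with ``$\ge$''. The right side of that line is nondecreasing in $U_j^{n-1}$ and $U_{j-1}^n$, so $U\le V'$ by induction. Now optimize in $\lambda$.

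(b) By (a), used in both directions, it suffices to treat the discrete solution $\hat U$ with coefficients $c(\xi_j,t_n)$. Extend $U_0$ as a constant. Extend $c$ to the quadrant, with comparable bounds, so that it vanishes for $\xi\ge2$ and for $t\ge2T$. Lemma \ref{lem:HJ} gives $U_\xi\le C$ and $U_t\le Ct^{-1/2}$.

Let $(\Xi,\tau)$ be nonnegative random variables with means $(\xi,t)$, where $\xi\le2$, and variances $\xi\Delta\xi$ and $t\Delta t$. Since $|\sqrt\tau-\sqrt t|\le|\tau-t|/\sqrt t$,
\begin{equation}\label{Ufluct}
\E|U(\Xi,\tau)-U(\xi,t)|\le C\sqrt\eta .
\end{equation}

\emph{Upper bound.} Let $\Xi_j$ be defined like $T_n$, with $\Delta\xi$ in place of $\Delta t$, and independent of $T_n$. Put $V_j^n=\E U(\Xi_j,T_n)$. By \eqref{gamma}, the Cauchy-Schwarz inequality, Lemma \ref{lem:HJ} and \eqref{fluct},
\[
\sqrt{D_\xi V_j^nD_tV_j^n}=\sqrt{\E U_\xi\,\E U_t}\ge\E c(\Xi_j,T_n)\ge c(\xi_j,t_n)-C\sqrt{\Delta\xi}-C\psi(t_n)
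\]
at the nodes of $(0,2]\times(0,2T]$. Part (a), \eqref{psi} and \eqref{Ufluct} give a constant $C'$ such that
\[
G(\xi_j,t_n):=U(\xi_j,t_n)+C'\sqrt\eta-\hat U_j^n\ge0
\]
at the nodes of $[0,2]\times[0,2T]$. This extends to all nodes, because $U$ is monotone while $\hat U$ is constant in $j$ for $\xi_j\ge2$ and in $n$ for $t_n\ge2T$.

\emph{Lower bound.} For $(\xi,t)\in[0,1]\times[0,T]$, let $\Xi/\Delta\xi$ and $\tau/\Delta t$ be independent Poisson variables with means $\xi/\Delta\xi$ and $t/\Delta t$. Write $P_j=P_j(\xi/\Delta\xi)$ and $\tilde P_n=P_n(t/\Delta t)$. The smooth function $\tilde U(\xi,t)=\sum_{j,n\ge0}P_j\tilde P_n\hat U_j^n$ satisfies
\[
\tilde U_\xi\ge\sum_{j,n\ge1}P_{j-1}\tilde P_n\,D_\xi\hat U_j^n,\qquad\tilde U_t\ge\sum_{j,n\ge1}P_j\tilde P_{n-1}\,D_t\hat U_j^n .
\]
For $\xi,t>0$ we have $P_{j-1}=P_j\xi_j/\xi$ and $\tilde P_{n-1}=\tilde P_nt_n/t$. Two applications of the Cauchy-Schwarz inequality give
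\[
\sqrt{\tilde U_\xi\tilde U_t}\ge\E\Big[\sqrt{\frac{\Xi\tau}{\xi t}}\,c(\Xi,\tau)\Big]
\ge c(\xi,t)\,\E\sqrt{\frac\Xi\xi}\;\E\sqrt{\frac\tau t}-\big(\E|c(\Xi,\tau)-c(\xi,t)|^2\big)^{1/2}.
\]
Now use $\sqrt y\ge1+\frac12(y-1)-\frac12(y-1)^2$, the bound $c\le M\xi$, and \eqref{fluct}. We obtain
\[
\sqrt{\tilde U_\xi\tilde U_t}\ge c-r(t),\qquad r(t)=C\big(\sqrt{\Delta\xi}+\min(1,\Delta t/t)+\psi(t)\big),\qquad\int_0^Tr^2\le C\eta .
\]
Also $\tilde U(\cdot,0)\ge U_0-C\sqrt{\Delta\xi}$. Integrating along the paths in \eqref{LO} shows that $\tilde U\ge U-C\sqrt\eta$.

It remains to remove the average. Let $(\xi,t)$ be a node. The last bound and \eqref{Ufluct} give $\E G(\Xi,\tau)\le C\sqrt\eta$. The event $\{\Xi\le\xi,\ \tau\le t\}$ has probability bounded below by an absolute constant. On this event, the monotonicity of $\hat U$ gives
\[
G(\xi,t)\le G(\Xi,\tau)+|U(\xi,t)-U(\Xi,\tau)| .
\]
Since $G\ge0$ at all nodes, taking expectations yields $G(\xi,t)\le C\sqrt\eta$.
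\end{proof}

\subsection{The exact solution and its asymptotic limit}\label{sec:exact}

Let $h\le h_0$ and $\Delta t\le1$. By Lemmas \ref{lem:prop} and \ref{lem:v}, the exact and numerical firing rates have positive lower and upper bounds. Thus $c\le Ce^t$. Lemma \ref{lem:HJ} with $\tilde c=0$ and Lemma \ref{lem:w}(a) with constant $V$ then bound the weights. So all exact and numerical solutions satisfy
\begin{equation}\label{apriori}
0<\nu_-\le\nu\le\nu_+,\qquad|W|\le W_*,
\end{equation}
with constants that depend on $R$ but not on $\sigma$ or $T$. On this range, $\mathcal M$ is Lipschitz in $N$ with constant $W_*\Lip\sigma$. The feedback through $\Nb$ therefore enters the estimates below with the factor
\begin{equation}\label{gain}
g=C_*\Lip\sigma\,(1+\Lambda\ep)^{-1/4}.
\end{equation}
Here $C_*$ collects $W_*$ and the constants $C$ of \eqref{stab}--\eqref{conv} and Lemma \ref{lem:v}. It does not depend on $\sigma$ or $T$. We consider three cases.
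\begin{itemize}
\item[\textbf{A.}] \emph{Weak coupling.} $\ep\in[0,1]$, $R=\|I\|_\infty+1$ and $|\sigma(0)|+\Lip\sigma\le\sigma_*$, where $\sigma_*>0$ satisfies $C_*\sigma_*\le\frac14$ and $\sigma_*W_*(1+\nu_+)<1$.
\item[\textbf{B.}] \emph{Arbitrary coupling.} $\ep\in[\ep_0,1]$ for some $\ep_0>0$, and $R<\infty$. Constants may depend on $\ep_0$.
\item[\textbf{C.}] \emph{Inhibitory limit model.} $\ep=0$, $R<\infty$, $\sigma$ is nondecreasing, and there is one family, with $\varsigma=-1$ and $U_0\ge0$.
\end{itemize}
In Case A, \eqref{apriori} shows that the truncation never acts, either in the equation or in the schemes. In Case B, a solution of the untruncated problem on $[0,T]$ has bounded input, so it solves the truncated problem for all large $R$. In Case C with $\sigma\ge0$, \eqref{siegert} gives $\nu\le\ell(Q_{\|I\|_\infty})$ for every $R$. Then $W$ and the input are bounded independently of $R$, and the truncation does not act in the equation once $R$ is large.

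\begin{thm}\label{thm:exact}
Assume (H). In each of Cases A, B and C, there is a unique solution on $[0,T]$ in the sense of Definition \ref{def}. It satisfies
\begin{equation}\label{regular}
|W_\xi|+\|q_\xi\|_X\le C,\qquad|W_t|\le Ct^{-1/2},\qquad\|q_t\|_X\le C\omega .
\end{equation}
The image $p$ of $q\rho\dd\xi$ under $W$ has a weight density $H\le Ct^{-1/2}$. It is a distributional solution of \eqref{model} with input $\mathcal M$, or of the limit model if $\ep=0$. In Case A the constants are independent of $\ep$, and
\begin{equation}\label{limit}
\sup|W^\ep-W^{\ep=0}|+\Big(\int_0^T\sup_\xi\|q^\ep-q^{\ep=0}\|_X^2\dd t\Big)^{1/2}\le C\sqrt\ep .
\end{equation}
\end{thm}

\begin{proof}
Consider continuous pairs $(\nu,W)$ that satisfy \eqref{apriori}, with $W\le0$ in Case C. Define $\Nb$, $\mu$ and $c$ from such a pair. Solve $\ep\partial_tq=L_\mu q$ and evaluate \eqref{LO}. This gives a new pair $\Gamma_\ep(\nu,W)=(\tilde\nu,\tilde W)$ with the same bounds.

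In Case C we modify the definition of $\mu$. There we replace $\Nb(t)$ by the root $N$ of
\begin{equation}\label{root}
N-\int\ell\big(Q_{\mathcal M(W(\xi,t),N)}\big)\rho\dd\xi=0 .
\end{equation}
By \eqref{siegert}, the left side increases in $N$ with slope at least one. So the root is unique, and it is a Lipschitz function of $W(\cdot,t)$ in the supremum norm. The fixed points are unchanged, and $\mu$ now depends on $W$ only. We may thus take $g=0$ in this case.

For $\Lambda\ge1$, put $\|f\|_\Lambda^2=\int_0^Te^{-2\Lambda t}\sup_\xi|f|^2\dd t$. For two pairs, \eqref{stab}, \eqref{conv}, Young's inequality and Lemma \ref{lem:HJ} give
\begin{equation}\label{contr}
\begin{aligned}
\|\tilde\nu_1-\tilde\nu_2\|_\Lambda&\le g\|\nu_1-\nu_2\|_\Lambda+C_1\|W_1-W_2\|_\Lambda,\\
\|\tilde W_1-\tilde W_2\|_\Lambda&\le C_2\Lambda^{-1/2}\big(\|\nu_1-\nu_2\|_\Lambda+\|W_1-W_2\|_\Lambda\big).
\end{aligned}
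\end{equation}
Here we used that $c$ is a Lipschitz function of $(W,\Nb,\nu)$, because $\kappa$ and $\nu$ are bounded below.

Next, let $[f]$ be the least $M$ such that $|f_\xi|\le Me^{\Lambda t}$ and $|f_t|\le Me^{\Lambda t}\omega$. Since $\sqrt\rho$ is Lipschitz, $[c]\le C(1+[\nu]+[W])$. Since $t^{5/4}\omega$ increases,
\[
\int_0^te^{2\Lambda s}s^2\omega(s)^2\dd s\le t^2\omega(t)^2\int_0^te^{2\Lambda s}\sqrt{t/s}\dd s\le\frac C\Lambda e^{2\Lambda t}t^2\omega(t)^2 .
\]
Hence \eqref{stab}--\eqref{conv} and Lemma \ref{lem:HJ} give
\begin{equation}\label{invar}
[\tilde\nu]\le C+g[\nu]+C_1[W],\qquad[\tilde W]\le C+C_2\Lambda^{-1/2}([\nu]+[W]).
\end{equation}
The constants $C,C_1,C_2$ do not depend on $\Lambda$. Choose $\Lambda$ so large that $g\le\frac14$ and $4C_1C_2\Lambda^{-1/2}\le\min(\frac14,C_1)$. In Case A this choice is independent of $\ep$.

By \eqref{contr}, $\Gamma_\ep$ contracts the norm $\|\nu\|_\Lambda+4C_1\|W\|_\Lambda$ by the factor $\frac12$. This proves uniqueness. By \eqref{invar}, it preserves the set $\{[\nu]+4C_1[W]\le M\}$ for large $M$. This set is nonempty, and it is compact by the Arzel\`a-Ascoli theorem. So it contains a fixed point. The bounds on $q$ in \eqref{regular} follow from \eqref{stab}--\eqref{conv}. The bound on $W_t$ follows from Lemma \ref{lem:HJ}, since $t\omega\le C$.

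From $U_\xi U_t=c^2$ we get $\rho\le Ct^{-1/2}|W_\xi|$. So the image of $\rho\dd\xi$ has a density $H\le Ct^{-1/2}$, with $H(W)=\rho/|W_\xi|$. At $w=W$ we have $p=Hq$ and $N=H\nu$. Equation \eqref{HJ} then says that $W_t=\Nb NK-W$ almost everywhere for the measure $\rho\dd\xi\dd t$. For a test function $\varphi$, differentiating $\iint\varphi(x,W)q\rho\dd x\dd\xi$ in time gives the weak form of \eqref{model}. For $\ep=0$, test functions $\varphi(w)$ give the equation for $H$.

Finally, consider Case A with $\ep>0$. Fix $t$ and apply \eqref{stab} to $q^\ep$ and the stationary solution $Q_{\mu^\ep(t)}$:
\[
\|q^\ep(t)-Q_{\mu^\ep(t)}\|_X\le Ce^{-\gamma t/\ep}+C\int_0^tk_\ep(s)\Big(\int_{t-s}^t\omega\Big)\dd s .
\]
The right side is bounded. Its integral over $(0,T)$ is $O(\ep)$, because $\int sk_\ep(s)\dd s=C\ep$. So its $L^2$ norm is $O(\sqrt\ep)$, and $\Gamma_0$ moves $(\nu^\ep,W^\ep)$ by $O(\sqrt\ep)$. Since $\Gamma_0$ is a contraction, this pair is within $O(\sqrt\ep)$ of its fixed point. Lemma \ref{lem:HJ} and the Lipschitz continuity of $Q_\mu$ now give \eqref{limit}.
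\end{proof}

\subsection{Convergence and asymptotic preserving properties}\label{sec:conv}

We measure the distance between a numerical solution and an exact solution by
\[
\mathcal E=\max_{j,n}|W_j^n-W(\xi_j,t_n)|+\Big(\Delta t\sum_{n=1}^{n_t}\max_j\|q_j^n-q(\cdot,\xi_j,t_n)\|_X^2\Big)^{1/2}.
\]

\begin{thm}[Error estimates]\label{thm:main}
Assume (H) and fix $T$. In each of the following cases there are $C,\eta_0>0$, independent of $\ep$, such that the stated bound holds for all meshes with $\eta=\Delta t+\Delta\xi+\Delta v\le\eta_0$.
\begin{itemize}
\item[(i)] In Case A, both schemes satisfy $\mathcal E\le C\sqrt\eta$ for all $\ep\in[0,1]$.
\item[(ii)] In Case B, both schemes satisfy $\mathcal E\le C\sqrt\eta$ for all $\ep\in[\ep_0,1]$.
\item[(iii)] Let $(W,q)$ be the solution of the limit model in Case C. Then the FI scheme, run with any $\ep\in[0,1]$, satisfies $\mathcal E\le C(\sqrt\eta+\ep/\Delta t)$.
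\end{itemize}
\end{thm}

\begin{proof}
Let $\omega$ be the weight associated with the exact solution, and put
\[
d_n=\max_j\|q_j^n-q(\cdot,\xi_j,t_n)\|_X,\qquad e_n=\max_j|W_j^n-W(\xi_j,t_n)|,\qquad z_n=\Delta\xi+\int_{t_{n-1}}^{t_n}\omega .
\]
Then $e_0=0$, $d_0\le C$ and $\Delta t\sum z_n^2\le C\eta$. We use the norm $\|f\|^2=\Delta t\sum_{n=1}^{n_t}e^{-2\Lambda t_n}f_n^2$, with a new parameter $\Lambda\ge1$ and $\Lambda\Delta t\le1$. The constants below do not depend on $\Lambda$.

By \eqref{regular}, $|\Nb^n-\Nb(t_n)|\le ad_n+C\Delta\xi$. By (H), $|\sqrt{m_j/\Delta\xi}-\sqrt{\rho(\xi_j)}|\le C\Delta\xi$. With \eqref{apriori}, this gives
\[
|c_j^n-c(\xi_j,t_n)|\le C(d_n+e_{n-1}+z_n).
\]
Lemma \ref{lem:w}(b) applies by \eqref{regular}, and it yields
\begin{equation}\label{en}
e_n^2\le C\eta+C\Delta t\sum_{l=1}^n(d_l^2+e_{l-1}^2),\qquad\text{hence}\qquad
\|e\|\le C\sqrt\eta+C\Lambda^{-1/2}(\|d\|+\|e\|).
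\end{equation}

In (i) and (ii), the inputs satisfy
\[
|\mu_j^n-\mu(\xi_j,t_n)|\le aW_*\Lip\sigma\;d_{n^*}+C(e_{n-1}+z_n),
\]
and $|\mu_t|\le C\omega$. Apply \eqref{verr} and Young's inequality. The term $d_0$ contributes $O(\sqrt{\Delta t})$, and we get
\begin{equation}\label{dn}
\|d\|\le g\|d\|+C\|e\|+C\sqrt\eta ,
\end{equation}
with $g$ as in \eqref{gain}. Fix $\Lambda$ so large that $g\le\frac14$ and that, after inserting \eqref{dn}, the last term of \eqref{en} can be absorbed. In Case A this choice is independent of $\ep$. It follows that $\|d\|+\|e\|\le C\sqrt\eta$. Removing the exponential weight and using the first inequality of \eqref{en}, we obtain $\mathcal E\le C\sqrt\eta$.

In (iii), we have $\mu_j^n=\mathcal M(W_j^{n-1},\Nb^n)$. By \eqref{toQ} and \eqref{regular}, $\Nb^n$ satisfies \eqref{root} at $t=t_n$ up to an error
\[
C(\sqrt h+\ep/\Delta t+e_{n-1}+z_n).
\]
The left side of \eqref{root} has slope at least one, so the same quantity bounds $|\Nb^n-\Nb(t_n)|$. By \eqref{toQ} again, it also bounds $d_n$. Thus \eqref{dn} holds with $g=0$ and with $\sqrt\eta+\ep/\Delta t$ in place of $\sqrt\eta$. We conclude as before.
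\end{proof}

These bounds carry over to the original variables. Couple the exact and numerical distributions through their labels and use \eqref{regular}. The weight distributions then satisfy the same bounds in the $\infty$-Wasserstein distance, at every time step. The densities $p^n$, in the $1$-Wasserstein distance, and the firing rates $\Nb^n$ satisfy them in the discrete $L^2$ norm in time.

\section{Two Examples}\label{sec:ex}

The first example concerns the exponent in Theorem \ref{thm:main}. The second concerns the restriction on the coupling. In both we take $I=0$, $K=-1$, $\rho=3\xi^2$, $U_0\equiv1$ and $\qin=2x/D^2$. These data satisfy (H). All weights start at $-1$, and the initial firing rate is $\nu_0=2a/D^2$.

\subsection{Sharpness of the order of convergence}

Take $\sigma=0$ and $\ep=1$, and let $\eta\to0$. By \eqref{reg} and \eqref{resolvent}, the exact and numerical firing rates are $\nu_0+o(1)$ during the first time step. The path $t=\Delta t\,\xi^3$ in \eqref{LO} gives
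\[
U(1,\Delta t)-1\ge(2\nu_0+o(1))\sqrt{\Delta t}.
\]
For $y_j=U_j^1-1$, equation \eqref{dHJ} gives
\[
y_j^2-y_{j-1}^2\le2y_j(y_j-y_{j-1})=2\Delta t\,(\nu_0^2+o(1))\,m_j .
\]
Summing over $j$, we get $y_{n_w}\le(\sqrt2\,\nu_0+o(1))\sqrt{\Delta t}$. Hence
\[
\mathcal E\ge(2-\sqrt2-o(1))\,\nu_0\sqrt{\Delta t},
\]
and the exponent $1/2$ cannot be improved for these schemes under (H). This is the boundary effect observed in \cite{Ca} for the scheme of \cite{CEH}.

\subsection{Asymptotic behavior of the SI scheme under strong inhibition}

Take $\sigma(N)=\sigma_0N$, $\ep=0$ and $R=\infty$. Let $\nu_-\le\nu_0$ and $\nu_+$ be positive lower and upper bounds for $\ell(Q^h_\mu)$, over $|\mu|\le3$ and $h\le h_0$.

The stationary fluxes $J_{i+1/2}$ equal $\nu=\ell(Q_\mu^h)$ for $i<i_R$ and vanish for $i\ge i_R$. Suppose that $b\le-\beta<0$ on $[0,D]$. Then \eqref{Lh} gives $Q_{i+1}\ge Q_i+h\nu/a$ for $i<i_R$, and $Q_{i+1}\ge e^{h\beta/a}Q_i$ for $i\ge i_R$. Since the mass is one,
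\[
\nu\le\frac{\beta}{x_R\,(e^{\beta(D-x_R)/a}-1)} .
\]
So, for large $\sigma_0$, the inequality $\mu\le-\sigma_0\nu_-/2$ implies $\ell(Q^h_\mu)\le1/\sigma_0\le\nu_-/2$.

As long as all firing rates are at most $\nu_+$, Lemma \ref{lem:w}(a) gives $\frac12\le|W_j^n|\le3$ for $t_n\le t_*$, where $t_*>0$ does not depend on the mesh. In this range, $\Nb^{n-1}\ge\nu_-$ implies $\nu_j^n\le1/\sigma_0$ for all $j$. Also, $\Nb^{n-1}\le1/\sigma_0$ implies $\nu_-\le\nu_j^n\le\nu_+$ for all $j$. By induction, for $t_n\le t_*$,
\[
\Nb^n\ge\nu_-\quad(n\text{ even}),\qquad\Nb^n\le\nu_-/2\quad(n\text{ odd}).
\]
So the SI firing rate has no limit in $L^2(0,t_*)$ as the mesh is refined. The FI scheme with a large finite $R$ converges for the same problem, by Theorem \ref{thm:main}(iii).

The mechanism is the 2-cycle of the pseudo-equilibrium sequence studied in \cite{CCR} for the delayed NNLIF model. It comes from the one-step lag in $\Nb$. The semi-implicit scheme of \cite{HHZ} has the same lag, but we have proved the failure only for the present scheme.

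\section{Conclusion}

When the weight grid moves with the neurons, positivity for \eqref{model} needs no CFL condition, provided $K$ has a fixed sign or the sign of $w$. Under (H), the resulting schemes converge with order $1/2$ in Cases A and B, with no smoothness assumption on the weight density. For weak coupling the estimate is uniform in $\ep$. For inhibition of any strength, in the setting of Case C, the FI scheme converges to the limit model when $\eta$ and $\ep/\Delta t$ tend to zero.

We have not obtained a bound uniform in $\ep$ for strong coupling. Section \ref{sec:ex} shows that the SI scheme admits no such bound; for the FI scheme the question remains open. It would also be useful to extend the error analysis to zero initial firing rates and to the unbounded voltage domain.

\end{document}
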